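\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}[section]

\newcommand{\opt}{\textsc{Unfair-Opt}}

\begin{document}

\title{A Short Proof of the Fairness--Welfare Tradeoff\\ for Multi-Slot Sponsored Search}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Chawla, Rezvan and Sauerberg \cite{CRS22} on fair sponsored search. The theorem concerns position auctions with separable click through rates. It says that Generalized Inverse Proportional Allocation with parameter $\ell>0$ gives similar allocations to users with similar effective values, and obtains a $1-\ell^\ell/(\ell+1)^{\ell+1}$ fraction of the optimal welfare. We read the threshold inside the mechanism as a market clearing price. Fairness then holds because the price moves by no larger a factor than the values do. The welfare bound follows by splitting welfare into revenue and surplus, and the only function that has to be maximized is $x^\ell(1-x)$. The argument also removes a factor of $2$ from the per-slot fairness bound of \cite{CRS22}.
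\end{abstract}

\section{Introduction}\label{sec:intro}

We revisit the question of how much welfare an ad auction must give up in order to treat similar users similarly. An auction that ranks ads by their bids can show entirely different ads to two users on whom every advertiser bids almost the same amount. A fair auction has to randomize, and so it sometimes passes over the best ad.

Chawla, Ilvento and Jagadeesan \cite{CIJ20} began the study of this tradeoff. For one slot, Chawla and Jagadeesan \cite{CJ22} introduced \emph{inverse proportional allocation} (IPA) and proved that its tradeoff is nearly optimal. Chawla, Rezvan and Sauerberg \cite{CRS22} extended IPA to many slots, and their main theorem is that the single-slot guarantees survive the extension. This paper gives a simpler proof of that theorem for the same mechanism.

\paragraph{The multi-slot guarantee.}
There are $k$ slots and $n\ge k$ advertisers. Each click through rate (CTR) is the product of an ad factor and a slot factor, and the slot factors are non-increasing. An advertiser's \emph{effective value} is its per-click value times its ad factor. Theorems 3.2, 3.4 and 3.5 of \cite{CRS22} together say that, for every $\ell>0$, Generalized IPA has the following two properties.\footnote{We use the numbering of the arXiv version of \cite{CRS22}. Its pseudocode needs a convention when some, but fewer than $k$, bids are positive. Appendix~\ref{app:zero} supplies one.}
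\begin{itemize}
\item \emph{Fairness.} Suppose that each advertiser's effective values for two users are within a factor $\lambda$ of each other, and let $f_\ell(\lambda)=1-\lambda^{-2\ell}$. Then the probability that a given ad appears in the first $j$ slots differs between the users by at most $f_\ell(\lambda)$. The probability that it appears in slot $j$ differs by at most $2f_\ell(\lambda)$.
\item \emph{Welfare.} The social welfare is at least $\eta_\ell=1-\ell^\ell/(\ell+1)^{\ell+1}$ times the optimum.
\end{itemize}
We prove both properties, with $f_\ell(\lambda)$ in place of $2f_\ell(\lambda)$.

\paragraph{The earlier proof.}
Summation by parts reduces the theorem to the allocation of $k$ identical units. We keep this step from \cite{CRS22}. The work lies in the $k$-unit case, which \cite{CRS22} analyzes through a closed formula that depends on the set of advertisers with positive allocation. For fairness, they reduce to a change in one value and follow its effect on this set, using three auxiliary lemmas and two three-way case distinctions. For welfare, they treat $\ell=1$ separately, optimize over the smallest value in the set, and are left to maximize
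\[
\frac{\big(\sum_{i\le k} w_i^{1-\ell}\big)^{\ell+1}}{\big(\sum_{i\le k} w_i^{-\ell}\big)^{\ell}\,\sum_{i\le k} w_i}
\]
over the top $k$ effective values. They do so by a case analysis of the signs of its partial derivatives. H\"older's inequality would shorten this last step, but in our proof the ratio never arises.

\paragraph{A proof through prices.}
IPA can also be described by a single number $p$. An advertiser with effective value $w$ receives $\max\{0,1-(p/w)^\ell\}$, and $p$ is set so that these amounts add up to the supply. We treat $p$ as a price. If all values move by a factor of at most $\lambda$, so does $p$. Then $p/w$ moves by a factor of at most $\lambda^2$, which gives fairness. At price $p$, each advertiser's surplus is non-negative and at least $\eta_\ell w-p$. The revenue $kp$ cancels the terms $-p$ of the best $k$ advertisers, which gives the welfare bound. Neither argument has to identify the advertisers with positive allocation, and both work for all $\ell$ and $k$ at once.

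\paragraph{Organization of the paper.}
Section~\ref{sec:model} fixes the model and Section~\ref{sec:ipa} proves the main theorem. Section~\ref{sec:ef} uses the same price to recover the guarantee of \cite{CRS22} for IPA when users have different preferences. Routine checks on the mechanism are in Appendix~\ref{app}. We do not revisit the results of \cite{CRS22} on computing payments or on proportional allocation.

\subsection*{Related Work}

Individual fairness is due to Dwork et al.\ \cite{DHPRZ12}, and Dwork and Ilvento \cite{DI19} studied its behavior under composition. The auction model of \cite{CIJ20,CJ22,CRS22} builds on these works.

The papers closest to ours are \cite{CJ22} and \cite{CRS22}. The description of IPA by a threshold is Formulation~1 of \cite{CJ22}, whose parameter is $t=p^\ell$. Both papers compare thresholds to prove monotonicity, and \cite{CRS22} also uses the threshold in an auxiliary fairness lemma and to compute payments. The constant $\eta_\ell$, the one-variable problem that defines it, and the matching single-slot impossibility result come from \cite{CJ22}. Splitting welfare into revenue and surplus is a standard device in the analysis of prophet inequalities and posted prices \cite{SC84,FGL15}. Our contribution is to derive both multi-slot guarantees directly from the threshold.

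Threshold rules also appear in work on stable selection. Bairaktari et al.\ \cite{BLNSU} select fair cohorts by shifting and clipping scores. Goldberg, Fanti and Shah \cite{GFS26} bound the smoothness and regret of such a clipped linear lottery. These results concern a different rule and additive changes in scores. We know of no earlier proof of the multi-slot theorem other than the one in \cite{CRS22}.

\section{Models and Definitions}\label{sec:model}

We use the model of \cite{CRS22}, with advertisers $i\in[n]$ and slots $j\in[k]$, where $1\le k\le n$. For a given user, advertiser $i$ has a per-click value $v_i\ge0$. A mechanism outputs a matrix $M$, where $M_{i,j}$ is the probability that slot $j$ shows ad $i$. The matrix must be \emph{feasible}: its entries are non-negative, its columns sum to $1$, and its rows sum to at most $1$.

\paragraph{Separable click through rates.}
The user clicks on ad $i$ in slot $j$ with probability $\alpha_i\beta_j$, where $\alpha_i>0$ and $1\ge\beta_1\ge\dots\ge\beta_k\ge0$. The \emph{effective value} of advertiser $i$ is $w_i=\alpha_iv_i$.

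\paragraph{Truthfulness.}
A mechanism is \emph{monotone} if each advertiser's expected number of clicks, $\alpha_i\sum_j\beta_jM_{i,j}$, is non-decreasing in $v_i$. Every monotone mechanism has payments that make it truthful \cite{Mye81}.

\subsection{Social Welfare}

The social welfare of $M$ is $SW(M)=\sum_{i,j}w_i\beta_jM_{i,j}$. If the advertisers are numbered so that $w_1\ge\dots\ge w_n$, the largest feasible welfare is $\opt=\sum_{j\le k}\beta_jw_j$.

\begin{definition}[Social Welfare Approximation]
A mechanism is an $\eta$-approximation if its output satisfies $SW(M)\ge\eta\cdot\opt$ on every input.
\end{definition}

\subsection{Fairness}

For non-negative vectors $w$ and $w'$, let $\lambda(w,w')$ be the least $\lambda\ge1$ such that $w_i/\lambda\le w_i'\le\lambda w_i$ for all $i$, or $\infty$ if there is none. Put $f_\ell(\lambda)=1-\lambda^{-2\ell}$, with $f_\ell(\infty)=1$. In the next two definitions, $M$ and $M'$ are the outputs on arbitrary inputs $(v,\alpha,\beta)$ and $(v',\alpha',\beta)$, and $\lambda=\lambda(w,w')$.

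\begin{definition}[Value Stability]
A mechanism is value stable with respect to $f$ if $|M_{i,j}-M'_{i,j}|\le 2f(\lambda)$ for all $i$ and $j$.
\end{definition}

\begin{definition}[Ordered Value Stability]
A mechanism is ordered value stable with respect to $f$ if $\big|\sum_jh_j(M_{i,j}-M'_{i,j})\big|\le f(\lambda)$ for all $i$ and all weights $1\ge h_1\ge\dots\ge h_k\ge0$.
\end{definition}

\section{Inverse Proportional Allocation}\label{sec:ipa}

Section~\ref{sec:alg} describes the mechanism in terms of prices. Sections~\ref{sec:fair} and~\ref{sec:sw} prove its fairness and welfare guarantees. Fix $\ell>0$. The proofs are written for positive values, and the statements extend to zero values by taking a limit (Appendix~\ref{app:zero}).

\subsection{Generalized IPA}\label{sec:alg}

Define the \emph{demand} at a price $p\ge0$ by
\[
D(p)=\sum_{i=1}^n\max\{0,\,1-(p/w_i)^\ell\}.
\]
The demand falls continuously and strictly from $n$ to $0$ on $[0,\max_iw_i]$, and is $0$ afterwards. So each $j\in[k]$ has a unique \emph{clearing price} $p_j$ with $D(p_j)=j$, and
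\begin{equation}\label{eq:compare}
D(q)\ge j\quad\Longleftrightarrow\quad q\le p_j .
\end{equation}
The \emph{$j$-unit IPA} allocation $a^{(j)}$ and the \emph{Generalized IPA} matrix $M$ are
\begin{equation}\label{eq:ipa}
a^{(j)}_i=\max\{0,\,1-(p_j/w_i)^\ell\},\qquad M_{i,j}=a^{(j)}_i-a^{(j-1)}_i,
\end{equation}
where $a^{(0)}=0$. Appendix~\ref{app:alg} checks that this is what the pseudocode of \cite{CRS22} computes. The prices only describe the allocation; they are not the payments charged.

For any weights $h_1,\dots,h_k$, with $h_{k+1}=0$, summation by parts gives
\begin{equation}\label{eq:parts}
\sum_{j=1}^kh_jM_{i,j}=\sum_{j=1}^k(h_j-h_{j+1})\,a^{(j)}_i .
\end{equation}

\paragraph{Feasibility.}
The following properties are from \cite{CJ22,CRS22}. We include the proof for completeness.

\begin{fact}\label{fact:feasible}
Generalized IPA is feasible and monotone.
\end{fact}

\begin{proof}
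Since $p_j$ decreases with $j$, the entries of $M$ are non-negative. Column $j$ sums to $j-(j-1)=1$, and row $i$ sums to $a_i^{(k)}\le1$. Raising $w_i$ weakly raises $p_j$, by \eqref{eq:compare}. The other coordinates of $a^{(j)}$ then weakly fall, so $a^{(j)}_i$ weakly rises. Monotonicity follows from \eqref{eq:parts} with $h=\beta$.
\end{proof}

\subsection{Fairness}\label{sec:fair}

\begin{theorem}\label{thm:fair}
Let $M$ and $M'$ be the outputs of Generalized IPA with parameter $\ell>0$ on effective values $w$ and $w'$, and let $\lambda=\lambda(w,w')$. For every advertiser $i$ and all weights $1\ge h_1\ge\dots\ge h_k\ge0$,
\[
\Big|\sum_{j=1}^kh_j(M_{i,j}-M'_{i,j})\Big|\le f_\ell(\lambda)
\qquad\text{and}\qquad
\max_{j\in[k]}|M_{i,j}-M'_{i,j}|\le f_\ell(\lambda).
\]
In particular, the mechanism is ordered value stable and value stable with respect to every $f\ge f_\ell$.
\end{theorem}

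The reason is that the \emph{unallocated} amounts are multiplicatively stable. Fix $i$, write $u_j=1-a_i^{(j)}$, and use primes for the quantities belonging to $w'$. Let
\[
\sigma=\Big(\frac{w_i}{\lambda w_i'}\Big)^{\ell}
\quad\text{and}\quad
\tau=\Big(\frac{w_i'}{\lambda w_i}\Big)^{\ell},
\qquad\text{so that}\qquad
\sigma,\tau\le1\quad\text{and}\quad\sigma\tau=\lambda^{-2\ell}.
\]

\begin{lemma}\label{lem:fair}
For $0\le j\le k$ we have $u_j'\ge\sigma u_j$ and $u_j\ge\tau u_j'$.
\end{lemma}

\begin{proof}
Since $u_0=u_0'=1$, we may assume $j\ge1$. From $w'\ge w/\lambda$ we get $D'(p_j/\lambda)\ge D(p_j)=j$, so $p_j'\ge p_j/\lambda$ by \eqref{eq:compare}. Hence
\[
u_j'=\min\{1,(p_j'/w_i')^\ell\}\ \ge\ \min\{1,\sigma\,(p_j/w_i)^\ell\}\ \ge\ \sigma u_j .
\]
Exchanging $w$ and $w'$ gives the other inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fair}]
By Lemma~\ref{lem:fair}, for $0\le j\le k$,
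\begin{equation}\label{eq:gap}
0\ \le\ u_j-\tau u_j'\ \le\ (1-\sigma\tau)\,u_j\ \le\ f_\ell(\lambda).
\end{equation}
As $\tau\le1$, this gives $u_j-u_j'\le f_\ell(\lambda)$, and by symmetry $|u_j-u_j'|\le f_\ell(\lambda)$. The first bound now follows from \eqref{eq:parts}, whose coefficients $h_j-h_{j+1}$ are non-negative and sum to $h_1\le1$. For the second bound, $M'_{i,j}\ge0$ and \eqref{eq:gap} give
\[
M_{i,j}-M'_{i,j}\ \le\ M_{i,j}-\tau M'_{i,j}\ =\ (u_{j-1}-\tau u'_{j-1})-(u_j-\tau u_j')\ \le\ f_\ell(\lambda),
\]
and we again conclude by symmetry.
\end{proof}

\subsection{Social Welfare}\label{sec:sw}

\begin{theorem}\label{thm:sw}
For all $n\ge k$ and all separable CTRs, Generalized IPA with parameter $\ell>0$ is an $\eta_\ell$-approximation, where $\eta_\ell=1-\ell^\ell/(\ell+1)^{\ell+1}$.
\end{theorem}

The function $x^\ell(1-x)$ has derivative $x^{\ell-1}(\ell-(\ell+1)x)$, so it peaks at $x=\ell/(\ell+1)$. Thus
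\begin{equation}\label{eq:scalar}
x^\ell(1-x)\le1-\eta_\ell\qquad\text{for all }x\in[0,1].
\end{equation}
Number the advertisers so that $w_1\ge\dots\ge w_n$. We first prove the bound for identical units.

\begin{lemma}\label{lem:sw}
For every $j\in[k]$ we have $\sum_{i=1}^nw_ia_i^{(j)}\ge\eta_\ell\sum_{i=1}^jw_i$.
\end{lemma}

\begin{proof}
Write $a=a^{(j)}$ and $p=p_j$. The surplus of each advertiser satisfies
\[
(w_i-p)\,a_i\ \ge\ \max\{0,\ \eta_\ell w_i-p\}.
\]
Indeed, if $w_i\le p$, both sides are $0$. Otherwise the left side is non-negative and equals $w_i-p-w_i\,x^\ell(1-x)$ with $x=p/w_i$, so \eqref{eq:scalar} applies. Since $\sum_ia_i=j$,
\[
\sum_{i=1}^nw_ia_i\ =\ jp+\sum_{i=1}^n(w_i-p)\,a_i\ \ge\ jp+\sum_{i=1}^j(\eta_\ell w_i-p)\ =\ \eta_\ell\sum_{i=1}^jw_i.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sw}]
Put $\beta_{k+1}=0$. By \eqref{eq:parts} and Lemma~\ref{lem:sw},
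\[
SW(M)=\sum_{j=1}^k(\beta_j-\beta_{j+1})\sum_{i=1}^nw_ia_i^{(j)}
\ \ge\ \eta_\ell\sum_{j=1}^k(\beta_j-\beta_{j+1})\sum_{i=1}^jw_i
=\eta_\ell\cdot\opt.\qedhere
\]
\end{proof}

This completes the proof of the main theorem. To see that the tradeoff is nearly optimal, we adapt the single-slot impossibility result of \cite{CJ22}.

\begin{remark}\label{rem:tight}
If a mechanism for $n$ advertisers and $k$ slots is ordered value stable with respect to $f_\ell$, then its approximation factor is at most $\eta_\ell+\frac{k}{(\ell+1)n}$. In particular, Theorem~\ref{thm:sw} is tight for every fixed $k$ and $\ell$ as $n\to\infty$.
\end{remark}

\begin{proof}
Take $\beta=(1,\dots,1)$, $x=\ell/(\ell+1)$ and $\lambda=x^{-1/2}$. When all effective values are $1$, some $k$ advertisers have average row sum at most $k/n$. Raise their effective values to $\lambda$ and lower all the others to $1/\lambda$. By stability, their new average row sum $y$ is at most $k/n+1-x^\ell$. The ratio of welfare to the optimum on the new input is
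\[
x+(1-x)\,y\ \le\ 1-x^\ell(1-x)+(1-x)\frac kn\ =\ \eta_\ell+\frac{k}{(\ell+1)n}.\qedhere
\]
\end{proof}

\section{Fairness for users with different preferences}\label{sec:ef}

Two users may have similar values but very different CTRs. Section~4 of \cite{CRS22} shows that each user's allocation then leans toward the ads that this user is relatively more likely to click. For IPA, this follows from a comparison of two prices.

\begin{theorem}[\cite{CRS22}]\label{thm:ef}
Let $M$ and $M'$ be the outputs of Generalized IPA with parameter $\ell>0$ on $(v,\alpha,\beta)$ and $(v',\alpha',\beta')$. Number the advertisers so that $\alpha_t/\alpha_t'$ is non-increasing in $t$. Then for all $i\in[n]$ and $j\in[k]$,
\[
\sum_{t\le i}\sum_{s\le j}M_{t,s}\ \ge\ \sum_{t\le i}\sum_{s\le j}M'_{t,s}-i\,f_\ell\big(\lambda(v,v')\big).
\]
\end{theorem}

\begin{proof}
Let $a$, $b$ and $a'$ be the $j$-unit allocations for the effective values $(\alpha_tv_t)_t$, $(\alpha_t'v_t)_t$ and $(\alpha'_tv'_t)_t$, and let $p$ and $q$ be the prices of the first two. By \eqref{eq:ipa}, we have $a_t\ge b_t$ if $p\le q\,\alpha_t/\alpha_t'$, and $a_t\le b_t$ otherwise. So the differences $a_t-b_t$ are first non-negative and then non-positive. They sum to $0$, and therefore $\sum_{t\le i}a_t\ge\sum_{t\le i}b_t$. Finally, Theorem~\ref{thm:fair}, with weight $1$ on the first $j$ slots and $0$ on the rest, gives $b_t\ge a_t'-f_\ell(\lambda(v,v'))$ for every $t$.
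\end{proof}

\appendix

\section{Deferred Details from Section~\ref{sec:ipa}}\label{app}

\subsection{Algorithm}\label{app:alg}

The equivalence of \eqref{eq:ipa} with the pseudocode is noted in \cite{CJ22,CRS22}, and we verify it here. Let $w_1\ge\dots\ge w_n>0$, $g_i=w_i^{-\ell}$ and $G_s=g_1+\dots+g_s$. To allocate $j$ units, Algorithm~3 of \cite{CRS22} starts at $s=n$ and decreases $s$ as long as $(s-j)g_s\ge G_s$. With $t=(s-j)/G_s$, it then gives $1-tg_i$ to each $i\le s$ and $0$ to everyone else.

The loop stops at some $s\ge j$, so $t\ge0$. The stopping condition gives $tg_i\le tg_s<1$ for $i\le s$. If $s<n$, the loop condition held at $s+1$. That is, $(s+1-j)g_{s+1}\ge G_s+g_{s+1}$, so $tg_i\ge tg_{s+1}\ge1$ for $i>s$. Every advertiser therefore receives $\max\{0,1-tg_i\}$. These amounts sum to $s-tG_s=j$, so $t=p_j^\ell$ and the output is $a^{(j)}$.

As in \cite{CRS22}, the matrix $M$ can be realized by a random assignment of ads to slots. If $n>k$, append $n-k$ columns, each with entries $(1-a_i^{(k)})/(n-k)$. The resulting square matrix is doubly stochastic. By the Birkhoff--von Neumann theorem \cite{Bir46}, every such matrix is a convex combination of permutation matrices.

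\subsection{Zero Values}\label{app:zero}

Suppose that only $m<n$ effective values are positive. We define the allocation by replacing each zero effective value with $\varepsilon$ and letting $\varepsilon\downarrow0$. The limit exists for every $j\in[k]$.
\begin{itemize}
\item If $j<m$, the $m$ positive advertisers alone have a positive clearing price. Once $\varepsilon$ is below it, the other advertisers receive nothing and do not affect the price.
\item If $j\ge m$, then $D(\varepsilon)\le m\le j$, so $p_j\le\varepsilon$. In the limit each positive advertiser receives $1$, and by symmetry each of the others receives $(j-m)/(n-m)$.
\end{itemize}
The pseudocode of \cite{CRS22} allocates uniformly if $m=0$ and otherwise discards the zero bids. It therefore agrees with this limit when $m=0$ or $m\ge j$. When $0<m<j$, its formula returns allocations larger than $1$, and we use the limit instead.

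Fact~\ref{fact:feasible} and Theorem~\ref{thm:sw} pass to the limit. So does Theorem~\ref{thm:fair} when $\lambda<\infty$, because $w$ and $w'$ then have the same zeros and the replacement does not change $\lambda$. When $\lambda=\infty$, that theorem only says that two numbers in $[0,1]$ differ by at most $1$. In the proof of Theorem~\ref{thm:ef}, the comparison of $a$ with $b$ is made among the $m$ advertisers with $v_t>0$ if $j<m$, and $a=b$ if $j\ge m$.

\end{document}
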